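\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Resilience of Dynamical Networks with Cascading Failures: An Upper Bound for Arbitrary Topologies and the Exact Margin for Tree-Like Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Overview}

A network that routes flow using only local information can be brought down by a disruption much smaller than its spare capacity, because each failure shifts load onto the components that remain. The \emph{dynamical networks} of Como, Savla, Acemoglu, Dahleh and Frazzoli \cite{PartI,PartII} describe such routing by mass conservation equations on a directed graph. In \cite{Source}, the same authors gave the links finite density capacities, so that failures can spill back and cascade. They studied the \emph{margin of resilience} $\gamma$, which measures the smallest persistent reduction of the flow functions that stops the network from delivering its inflow. Their main theorem bounds $\gamma$ by a recursively computed number $d_0$ when the topology is tree-like. General acyclic and cyclic topologies were left open.

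Subsequent work has mostly changed the model. When links can also control their outflow, the margin can equal the residual capacity of a minimum cut \cite{CLS,Survey}. Savla, Como and Dahleh \cite{SCD} consider a discrete-time model without densities, in which the adversary may act repeatedly as the cascade unfolds. They obtain upper bounds by recursion over the order of the failures, and prove tightness under additional monotonicity conditions. Yaz{\i}c{\i}o\u{g}lu, Roozbehani and Dahleh \cite{YRD1,YRD2} show, in related models, that lowering capacities can avert a cascade. For the model of \cite{Source}, the best upper bounds known to us are $d_0$ on tree-like topologies and the residual cut capacity on all others.

This paper improves the theorem of \cite{Source} in two ways. Both concern a single commodity, locally responsive routing, and a network started at an equilibrium with no saturated link. First, we prove an upper bound $\beta$ that holds on \emph{every} topology, with cycles and several origins allowed (Theorem~\ref{thm:general}). Like $d_0$, it depends only on the graph, the flow capacities and the equilibrium flow. It never exceeds either earlier bound, and it can be smaller than both by an arbitrarily large factor. Second, on tree-like topologies we determine the margin \emph{exactly}, for each given policy, by a recursion that involves no differential equation (Theorem~\ref{thm:tree}). A five-node example shows that tree-likeness cannot simply be dropped from that result, or from the theorem of \cite{Source}.

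The main new tool is a perturbation, fixed at time zero, that makes a prescribed set of nodes fail at exactly the same instant. Our comparison estimates are one-sided forms of the $l_1$-contraction principle of \cite{CLS}. The idea of pricing each failure at the flow created by the preceding ones comes from \cite{SCD}.

\section{Model formulation}

We use the model of \cite{Source}, without its restrictions on the graph. The topology is a finite directed multigraph $\mc T=(\mc V,\mc E)$ without self-loops. The destination $n$ is the only node with no outgoing link. A link $e$ has tail $\sigma(e)$ and head $\tau(e)$, and $\mc E_v^+$, $\mc E_v^-$ are the sets of links leaving and entering $v$. Each node $v\ne n$ has a constant external inflow $u_v\ge0$, and is an \emph{origin} if $u_v>0$. We assume $\Lambda:=\sum_vu_v>0$. For a vector $x$, we write $x(\mc J)$ for the sum of its entries over $\mc J$, and $x(\mc U,\mc W)$ for their sum over the links with tail in $\mc U$ and head in $\mc W$. Also, $[a]^+:=\max\{a,0\}$.

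Link $e$ has a density $\rho_e\in[0,\rho_e^{\max}]$ and is \emph{saturated} if $\rho_e=\rho_e^{\max}$. Its flow is $f_e=\mu_e(\rho_e)$. The flow function $\mu_e$ vanishes at $0$ and at $\rho_e^{\max}$, and is continuously differentiable and strictly increasing on $[0,\rho_e^{\max})$. Its supremum $C_e<\infty$ is the flow capacity.

Let $\Gamma_v:=\prod_{e\in\mc E_v^+}[0,\rho_e^{\max})$, and let $\Gamma_v^\bullet$ be its closure with the fully saturated corner removed. A \emph{locally responsive} routing policy assigns to each $v\ne n$ a continuously differentiable map $G^v$ from $\Gamma_v$ to the probability vectors over $\mc E_v^+$, such that:
\begin{itemize}
\item[(a)] $G^v$ extends continuously to $\Gamma_v^\bullet$, where it gives weight zero to saturated links and is continuously differentiable in the unsaturated coordinates;
\item[(b)] $\partial G_j^v/\partial\rho_e\ge0$ for all distinct $j,e\in\mc E_v^+$.
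\end{itemize}
A node $v\ne n$ \emph{fails} when all its outgoing links are saturated, and is \emph{active} until then. The destination is always active. Let $\chi_v$ be the indicator that $v$ is active, and let $\rho^v$ be the vector of densities on $\mc E_v^+$. The dynamics are
\begin{equation}\label{eq:dyn}
\dot\rho_e=\chi_{v}\lambda_{v}G_e^{v}(\rho^{v})-\chi_{\tau(e)}f_e\quad(e\in\mc E_v^+),\qquad \lambda_v:=u_v+f(\mc E_v^-),
\end{equation}
with $u_n=0$. Saturated links stay saturated. The trajectory is therefore obtained by solving at most $|\mc E|+1$ continuously differentiable systems in succession.

Fix an equilibrium $\rho^\circ$ with no saturated link, with flows $f_e^\circ$ and node inflows $\lambda_v^\circ$. An \emph{admissible perturbation} replaces the $\mu_e$ by flow functions $\tilde\mu_e\le\mu_e$, with capacities $\tilde C_e$, and keeps the policy. Its \emph{magnitude} is $\|\delta\|_1$, where $\delta_e:=\sup(\mu_e-\tilde\mu_e)$. From now on, $\rho(t)$, $f(t)$ and $\lambda_v(t)$ refer to the perturbed network started at $\rho^\circ$. This network is \emph{transferring} if $t^{-1}\int_0^t\lambda_n(s)\,\de s\to\Lambda$. The total density is bounded and has derivative $\sum_v\chi_vu_v-\lambda_n$, so the network is transferring if and only if no origin ever fails (compare \cite{Source,YRD2}). The \emph{margin of resilience} $\gamma(\rho^\circ)$ is the infimum magnitude of the admissible perturbations for which the network is not transferring.

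The topology is \emph{tree-like} if it is acyclic, has a single origin $0$ with no incoming link, and every node other than $0$ and $n$ has exactly one incoming link. In this case $\lambda_0=\Lambda$. The bound $d_0$ of \cite{Source} is defined by $d_n:=+\infty$ and
\begin{equation}\label{eq:d}
d_v:=\min\Big\{\sum_{e\in\mc E_v^+}\min\{x_e,d_{\tau(e)}\}:\ 0\le x_e\le C_e,\ \sum_{e\in\mc E_v^+}(C_e-x_e)\le\lambda_v^\circ\Big\}.
\end{equation}

\section{Results}

Let $C_v^+:=C(\mc E_v^+)$, and let $R_v:=C_v^+-\lambda_v^\circ$ be the residual capacity of a node $v\ne n$. Call $v$ \emph{fed} if it is an origin or can be reached from one along links with positive equilibrium flow. On an acyclic topology, the fed nodes are exactly those with $\lambda_v^\circ>0$. All proofs are given in Section~\ref{sec:proofs}.

\textbf{(a)} We first describe the bound for arbitrary topologies. Think of a vector $c$ with $0\le c\le C$ as the capacities left by an adversary. If $c\ge f^\circ$, put
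$$\mc A(c):=\{v\text{ fed}:\ c_e=f_e^\circ\text{ for all }e\in\mc E_v^+\},$$
and otherwise put $\mc A(c):=\emptyset$. We say that $c$ \emph{excludes} a set of nodes $\mc F$ if there are disjoint sets $\mc X,\mc W\subseteq\mc V\setminus(\mc F\cup\{n\})$, with $\mc X$ possibly empty, such that $c_e\ge f_e^\circ$ on all links from $\mc X$ to $\mc X\cup\mc W$, and
\begin{equation}\label{eq:excl}
u(\mc W)+f^\circ(\mc X,\mc W)-f^\circ(\mc V\setminus\mc X,\mc X)>c\big(\mc W,\mc V\setminus(\mc W\cup\mc F)\big).
\end{equation}
Call $c$ \emph{fatal} if it excludes every $\mc F\supseteq\mc A(c)$ that contains neither an origin nor $n$. Define
$$\beta:=\inf\{\|C-c\|_1:\ c\text{ is fatal}\}.$$

Here $\mc F$ is a candidate for the set of nodes that eventually fail, and $\mc A(c)$ is a set whose failure the adversary can arrange. The left side of \eqref{eq:excl} is a flow that keeps arriving in $\mc W$, on average, as long as the nodes of $\mc X\cup\mc W$ are active. The right side is the most that can leave $\mc W$.

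\begin{theorem}[Upper bound for arbitrary topologies]\label{thm:general}
For every topology, every locally responsive policy and every equilibrium $\rho^\circ$ with no saturated link, $\gamma(\rho^\circ)\le\beta$.
\end{theorem}

The next proposition shows that Theorem~\ref{thm:general} implies both earlier bounds.

\begin{proposition}\label{prop:compare}
(i) If $\mc U\subseteq\mc V\setminus\{n\}$ contains an origin, then $\beta\le C(\mc U,\mc V\setminus\mc U)-u(\mc U)$.

(ii) If $\mc T$ is tree-like, then $\beta\le d_0$.
\end{proposition}

The theorem also has consequences in closed form.

\begin{proposition}\label{prop:explicit}
(i) Assume that every $v\ne n$ with $\lambda_v^\circ>0$ is fed. Let $\mc S\subseteq\mc V\setminus\{n\}$ meet every path from an origin to $n$, and put $C_{\mc S}:=\sum_{v\in\mc S}C_v^+$ and $\Delta:=C_{\mc S}-\Lambda$. Then
\begin{equation}\label{eq:quad}
\gamma(\rho^\circ)\le\beta\le\frac{\Delta}{C_{\mc S}}\Big(\Delta+\max_{v\in\mc S}C_v^+\Big).
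\end{equation}

(ii) Assume that $\mc T$ is acyclic and that $R:=\min_wR_w$ is attained at a fed node $v$. If some $\mc U\subseteq\mc V\setminus\{n\}$ satisfies $C(\mc U,\mc V\setminus(\mc U\cup\{v\}))<u(\mc U)$, then $\gamma(\rho^\circ)=\beta=R$.
\end{proposition}

By part (i), when a bottleneck is spread over nodes of capacity at most $\Delta$, the margin is at most $2\Delta^2/C_{\mc S}$. This is quadratic in the spare capacity, whichever locally responsive policy is used. Part (ii) says that $\beta$ is exact on acyclic networks that cannot do without their weakest node.

\medskip
\textbf{(b)} Now let $\mc T$ be tree-like. Fix $v\ne n$ and an inflow $\ell>0$ with $\ell\ge\lambda_v^\circ$. A \emph{cascade} at $v$ consists of $m\ge0$ distinct links $e_1,\dots,e_m\in\mc E_v^+$ with heads different from $n$, density vectors $r^1\le\dots\le r^m$ in $\Gamma_v^\bullet$, and numbers $x_e\in[0,C_e]$ for $e\in\mc E_v^+$. With $\mc J_i:=\mc E_v^+\setminus\{e_1,\dots,e_{i-1}\}$ and $g^i:=\ell\,G^v(r^i)$, we require that
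\begin{itemize}
\item[(C1)] the unsaturated coordinates of $r^i$ are exactly those in $\mc J_i$, for $i\le m$;
\item[(C2)] $\mu_e(r_e^i)-x_e\le g_e^i\le\mu_e(r_e^i)$, for $i\le m$ and $e\in\mc J_i$;
\item[(C3)] $\sum_{e\in\mc J_{m+1}}(C_e-x_e)\le\ell$.
\end{itemize}
Put $\Phi_v(0):=+\infty$ and, working from the leaves towards the origin, define
\begin{equation}\label{eq:phi}
\Phi_v(\ell):=\inf\Big\{\sum_{e\in\mc E_v^+}x_e+\sum_{i=1}^m\Phi_{\tau(e_i)}(\ell_i)\Big\},\qquad \ell_i:=\max\{f^\circ_{e_i},g^i_{e_i}\},
\end{equation}
where the infimum runs over all cascades. The heads of $e_1,\dots,e_m$ are to be brought down in this order, each at the inflow it receives after its predecessors have failed. The amounts $x_e$ serve both to lower capacities and to divert flow towards the next target.

\begin{theorem}[Exact margin for tree-like topologies]\label{thm:tree}
If $\mc T$ is tree-like, then for every locally responsive policy and every equilibrium $\rho^\circ$ with no saturated link, $\gamma(\rho^\circ)=\Phi_0(\lambda_0)$.
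\end{theorem}

For the following family, the recursion can be solved and optimized over all policies.

\begin{proposition}\label{prop:kary}
Take a complete $k$-ary tree of height $H\ge1$ rooted at the origin, with $0<\lambda_0<k^H$. Give its links a capacity $B>\lambda_0+k^H$, and join each leaf to $n$ by one link of capacity $1$. The maximum of $\gamma$ over all locally responsive policies and their equilibria with no saturated link is
$$\phi_H(\lambda_0):=\sum_{j_1,\dots,j_H=1}^k\Big[1-\frac{\lambda_0}{j_1\cdots j_H}\Big]^+.$$
It is attained at an equilibrium for which $d_0=k^H-\lambda_0$.
\end{proposition}

To compare these values, let $\lambda_0=(1-\eps)k^H$, so that $d_0=\eps k^H$. Then $k^{-H}\phi_H(\lambda_0)$ is a Riemann sum. As $k\to\infty$, it tends to the volume of $\{y\in[0,1]^{H+1}:\prod_iy_i\ge1-\eps\}$, which is asymptotic to $\eps^{H+1}/(H+1)!$ as $\eps\to0$. Thus $d_0$ overestimates the margin by a factor of order $\eps^{-H}$. For $H=1$, both $d_0$ and the residual cut capacity equal $\eps k$, whereas \eqref{eq:quad}, applied to the leaves, gives $\beta\le\eps(\eps k+1)$. So $\beta$ improves on both by an unbounded factor. Since the best margin is about $\eps^2k/2$, the right side of \eqref{eq:quad} cannot be divided by any constant larger than two.

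\medskip
\textbf{(c)} The recursion \eqref{eq:d} makes sense on any acyclic graph, so one may ask whether $\gamma\le d_0$ holds there. Moreover, \eqref{eq:phi} is unchanged if the density of a link is rescaled in $\mu$, $G$ and $\rho^\circ$ simultaneously. Hence the margin of a tree-like network does not depend on the time scales of its links. Both properties can fail when paths merge.

Consider the nodes $0,a,w,s,n$, with inflow $16$ at the origin $0$ and the following links, where $0<\eps<1/2$.
$$
\begin{array}{c|cccccccc}
e&(0,a)&(0,w)&(0,n)&(a,w)&(a,s)&(w,s)&(w,n)&(s,n)\\\hline
f_e^\circ&8&4&4&4&4&4&4&8\\
C_e&12&6&14&6&8&32&7&8+\eps\\
\rho_e^{\max}&1&1&1&1&1&L&L&1
\end{array}
$$
Let $\mu_e(\rho_e)=C_e\rho_e/\rho_e^{\max}$ below saturation. Let $G_e^v$ be proportional to $f_e^\circ(\rho_e^{\max}-\rho_e)/(\rho_e^{\max}-\rho_e^\circ)$. This policy is locally responsive, and changing $L$ only rescales two densities.

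\begin{proposition}\label{prop:example}
In this network, $d_0\le2\eps$. If $L>48$, then $\gamma(\rho^\circ)\ge1$. If $L<1/48$, then $\gamma(\rho^\circ)\le\eps$.
\end{proposition}

The failure of $s$ overloads both $a$ and $w$. If $a$ fails first, then $w$ is relieved and the network survives. This is why the definition of $\beta$ must account for failures that the adversary did not intend.

\section{Proofs}\label{sec:proofs}

\subsection{Local estimates}

Fix an admissible perturbation and a node $v\ne n$. Write $G$ for $G^v$, and let $o_e:=\chi_{\tau(e)}f_e$ be the actual outflow of link $e$.

\begin{lemma}\label{lem:basic}
(i) A link whose tail and head are active is not saturated.

(ii) If $v$ fails at time $t^*$, and the heads of the links in $\mc J\subseteq\mc E_v^+$ are active on $[0,t^*)$, then $\limsup_{t\uparrow t^*}\lambda_v(t)\ge\tilde C(\mc J)$.

(iii) Let $r\in\Gamma_v^\bullet$ have unsaturated coordinates $\mc J$. Suppose $0\le\ell<\tilde C(\mc J)$ and $\ell G_e(r)\ge\tilde\mu_e(r_e)$ for $e\in\mc J$. Then some $r'\ge r$ with the same unsaturated coordinates satisfies $\ell G_e(r')=\tilde\mu_e(r'_e)$ for $e\in\mc J$.
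\end{lemma}

\begin{proof}
(i) Suppose $e$ becomes saturated at a time when both its ends are active. By property (a), $\dot\rho_e\to-\tilde C_e<0$ just before that time, which is impossible.

(ii) Otherwise $\sum_{e\in\mc J}\rho_e$ would be strictly decreasing just before reaching its largest possible value.

(iii) Consider the vectors $y\ge r$ with unsaturated coordinates $\mc J$ and $\ell G_e(y)\ge\tilde\mu_e(y_e)$ on $\mc J$. They cannot accumulate at the corner, because $\sum_{\mc J}\tilde\mu_e(y_e)\le\ell<\tilde C(\mc J)$. They cannot accumulate at another point where some $e\in\mc J$ is saturated, because there $G_e\to0$ and $\tilde\mu_e\to\tilde C_e>0$. So they form a nonempty compact set. Let $r'$ maximize $\sum_ey_e$ on it. If the inequality for some $e$ were strict at $r'$, property (b) would allow us to increase $r'_e$ within the set.
\end{proof}

For a bounded measurable function $y(t)$, let $\av{y}$ be the limit of $N^{-1}\int_0^Ny(t)\,\de t$ along a fixed free ultrafilter on the positive integers. This average is linear and monotone, ignores bounded time intervals, and vanishes on derivatives of bounded Lipschitz functions.

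\begin{lemma}\label{lem:comp}
Let $r\in\Gamma_v^\bullet$, $\ell\ge0$ and $g:=\ell G(r)$. For almost every time at which $v$ is active, with all sums over $\mc E_v^+$,
\begin{align}
\frac{\de}{\de t}\sum_e[r_e-\rho_e]^+&\le[\ell-\lambda_v]^+-\sum_{e:\,\rho_e<r_e}(g_e-o_e),\label{eq:low}\\
\frac{\de}{\de t}\sum_e[\rho_e-r_e]^+&\le[\lambda_v-\ell]^+-\sum_{e:\,\rho_e>r_e}(o_e-g_e).\label{eq:up}
\end{align}
Suppose moreover that $v$ never fails. Let $\mc J\subseteq\mc E_v^+$ consist of the links whose heads never fail, and suppose that $r$ is unsaturated on $\mc J$. Then, with $h_e:=\tilde\mu_e(r_e)$,
\begin{equation}\label{eq:avg}
\sum_{e\in\mc J}\av{[h_e-f_e]^+}\le\av{[\ell-\lambda_v]^+}+\sum_{e\in\mc J}[h_e-g_e]^+.
\end{equation}
\end{lemma}

\begin{proof}
For $\mc I\subseteq\mc E_v^+$, put $G_{\mc I}:=\sum_{e\in\mc I}G_e$. By property (b) and continuity, $G_{\mc I}$ is nondecreasing on $\Gamma_v^\bullet$ in the coordinates outside $\mc I$. It is nonincreasing in those in $\mc I$, because the entries of $G$ sum to one. Take $\mc I=\{e:\rho_e<r_e\}$. Passing through the componentwise minimum of $\rho^v$ and $r$ gives $G_{\mc I}(\rho^v)\ge G_{\mc I}(r)$. Almost everywhere, the left side of \eqref{eq:low} equals
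$$o(\mc I)-\lambda_vG_{\mc I}(\rho^v)\le o(\mc I)-\lambda_vG_{\mc I}(r)\le o(\mc I)-g(\mc I)+[\ell-\lambda_v]^+.$$
This proves \eqref{eq:low}. The proof of \eqref{eq:up} is symmetric.

For $e\notin\mc J$, we eventually have $o_e=0\le g_e$. For $e\in\mc J$, we have $o_e=f_e$, and by Lemma~\ref{lem:basic}(i), $\rho_e<r_e$ holds exactly when $f_e<h_e$. Such a link therefore contributes at least $[h_e-f_e]^+-[h_e-g_e]^+$ to the last sum in \eqref{eq:low}. Averaging gives \eqref{eq:avg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

The failure of one target may relieve another. The next lemma avoids this by synchronizing the failures. It uses the Knaster--Kuratowski--Mazurkiewicz theorem \cite{KKM}: closed subsets $\mc K_v$ of a simplex, indexed by its vertices, have a common point if each face is covered by the sets indexed by the vertices of that face.

\begin{lemma}[Simultaneous failure]\label{lem:sync}
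Let $0\le c\le C$ and $\eta>0$. There is an admissible perturbation under which all nodes of $\mc A(c)$ fail at the same finite time, and such that, for all $e$,
\begin{equation}\label{eq:approx}
\delta_e\le C_e-c_e+\eta,\qquad\tilde C_e\le c_e+\eta,\qquad\tilde\mu_e(\rho_e^\circ)\ge\min\{c_e,f_e^\circ\}-\eta.
\end{equation}
\end{lemma}

\begin{proof}
For $0<\kappa\le\eta$, let $\nu_e$ equal $\mu_e$ where $\mu_e\le c_e$, and $c_e+\kappa(1-\exp(-(\mu_e-c_e)/\kappa))$ elsewhere. This is a flow function, and $\min\{\mu_e,c_e\}\le\nu_e\le\min\{\mu_e,c_e+\kappa\}$. If $\mc A:=\mc A(c)$ is empty, take $\tilde\mu=\nu$. Otherwise $c\ge f^\circ$, so that $\nu_e(\rho_e^\circ)=f_e^\circ$, and we proceed in three steps.

\emph{Step 1: a family of perturbations.} Let $b_v:=\sum_{e\in\mc E_v^+}(\rho_e^{\max}-\rho_e^\circ)>0$ for $v\ne n$. For $\eps>0$ and a probability vector $p$ over $\mc A$, put
$$\theta_v:=\eps b_v(1+3|\mc A|p_v)\quad(v\in\mc A),\qquad\theta_v:=0\quad(v\notin\mc A).$$

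Every fed node can reach $n$ along links with positive equilibrium flow. Indeed, no equilibrium flow leaves the set of nodes that cannot. By conservation, this set contains no origin and no equilibrium flow enters it. Consequently, the substochastic matrix of the splitting ratios $f_e^\circ/\lambda^\circ_{\sigma(e)}$ between fed nodes has spectral radius less than one. The system
$$z_v=\theta_v+\sum_{e\in\mc E_v^-:\ \sigma(e)\text{ fed}}\frac{f_e^\circ}{\lambda^\circ_{\sigma(e)}}\,z_{\sigma(e)}\qquad(v\text{ fed})$$
thus has a unique solution, which is nonnegative and linear in $\theta$.

Put $\alpha_v:=1-z_v/\lambda_v^\circ$ for fed $v$, and $\alpha_v:=1$ otherwise. Define $\tilde\mu_e:=\alpha_{\sigma(e)}\nu_e$. Fix $\eps$ so small that, for all $p$ and $v$, we have $\alpha_v>0$ and $(1-\alpha_v)\max_eC_e\le\eta$. Then $\tilde\mu$ is admissible and satisfies \eqref{eq:approx}. Next fix $\kappa$ so small that $K:=\kappa|\mc E|\le\eps\min_vb_v/2$.

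Let $h_e:=\tilde\mu_e(\rho_e^\circ)=\alpha_{\sigma(e)}f_e^\circ$ and $\ell_v:=u_v+h(\mc E_v^-)$. The definition of $z$ gives, for every $v\ne n$,
\begin{equation}\label{eq:leak}
\ell_v=h(\mc E_v^+)+\theta_v,\qquad\ell_vG_e^v(\rho^\circ)\ge h_e\quad(e\in\mc E_v^+).
\end{equation}

\emph{Step 2: the dynamics before the first failure.} Let $T(p)$ be the first time at which a node fails. By Lemma~\ref{lem:basic}(i), no link is saturated before $T(p)$. Apply \eqref{eq:low} at each node, with $r=\rho^\circ$ and $\ell=\ell_v$, and add the results. By \eqref{eq:leak},
$$\frac{\de}{\de t}\sum_{e\in\mc E}[\rho_e^\circ-\rho_e]^+\le\sum_{v\ne n}[\ell_v-\lambda_v]^+-\sum_{e\in\mc E}[h_e-f_e]^+\le0.$$
Hence $\rho\ge\rho^\circ$, $f\ge h$ and $\lambda_v\ge\ell_v$ on $[0,T(p))$.

Put $M_v:=\sum_{e\in\mc E_v^+}(\rho_e-\rho_e^\circ)\ge0$, so that $v$ fails when $M_v=b_v$. On the links leaving a node $v\in\mc A$ we have $f_e\le h_e+\kappa$, so
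\begin{equation}\label{eq:rate}
\dot M_v\ge\theta_v-\kappa|\mc E_v^+|\ge\theta_v-\eps b_v/2\ge\eps b_v/2\qquad(v\in\mc A).
\end{equation}
On the other hand, \eqref{eq:leak} gives $\sum_v\dot M_v=\Lambda-f(\mc E_n^-)\le\Lambda-h(\mc E_n^-)=\sum_v\theta_v$. Integrating, and subtracting the lower bounds for all the other nodes, we obtain
\begin{equation}\label{eq:mass}
M_v(t)\le(\theta_v+K)\,t\qquad(v\ne n).
\end{equation}
Some $p_v$ is at least $1/|\mc A|$, so \eqref{eq:rate} gives $T(p)\le2/(7\eps)$. If $v\notin\mc A$ or $p_v=0$, then \eqref{eq:mass} gives $M_v(T(p))\le3b_v/7$. Therefore every node that fails at time $T(p)$ belongs to $\mc A$ and has $p_v>0$.

\emph{Step 3: choice of $p$.} Let $\mc K_v$ be the set of $p$ for which $v\in\mc A$ fails at time $T(p)$. Step 2 gives the required covering of the faces of the simplex. To show that $\mc K_v$ is closed, we check that $M_v(T(p);p)$ is continuous in $p$.

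Fix $p$ and $t<T(p)$. On $[0,t]$, the trajectory stays in a compact set where the vector field is continuously differentiable in $(\rho,p)$. So for $p'\to p$ we eventually have $T(p')>t$, and $\rho(t;p')\to\rho(t;p)$. Let $w$ be a node that fails at time $T(p)$. By \eqref{eq:rate},
$$0<T(p')-t\le\frac{2\,(b_w-M_w(t;p'))}{\eps b_w}.$$
The right side tends to zero if we let first $p'\to p$ and then $t\uparrow T(p)$. Since all $M_v$ are Lipschitz in time, uniformly in $p$, continuity follows.

The sets $\mc K_v$ therefore have a common point $p$, which gives the desired perturbation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $c$ be fatal. For each of the finitely many sets $\mc F$ that it must exclude, fix a pair $(\mc X,\mc W)$ as in the definition. Choose $\eta>0$ so small that all the corresponding inequalities \eqref{eq:excl} hold with slack greater than $2\eta|\mc E|$. Apply the perturbation of Lemma~\ref{lem:sync}.

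Suppose that no origin fails. The set $\mc F$ of nodes that eventually fail contains $\mc A(c)$, so it has an associated pair $(\mc X,\mc W)$. Put $D_e:=\av{[f_e^\circ-f_e]^+}\le f_e^\circ$. For $v\in\mc X$, apply \eqref{eq:avg} with $r=\rho^\circ$ and $\ell=\lambda_v^\circ$. Here $h_e\le f_e^\circ=g_e$, so the right side is at most $D(\mc E_v^-)$. On the links from $\mc X$ to $\mc X\cup\mc W$, \eqref{eq:approx} gives $h_e\ge f_e^\circ-\eta$. Keeping only these links and summing over $v\in\mc X$,
$$D(\mc X,\mc X)+D(\mc X,\mc W)\le D(\mc X,\mc X)+f^\circ(\mc V\setminus\mc X,\mc X)+\eta|\mc E|.$$
It follows that
$$\av{f(\mc X,\mc W)}\ge f^\circ(\mc X,\mc W)-f^\circ(\mc V\setminus\mc X,\mc X)-\eta|\mc E|.$$
The total density on the links with tail in $\mc W$ is bounded, and links into $\mc F$ eventually have no outflow. Hence
$$u(\mc W)+\av{f(\mc X,\mc W)}\le c\big(\mc W,\mc V\setminus(\mc W\cup\mc F)\big)+\eta|\mc E|.$$
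The last two inequalities contradict the choice of $\eta$. So an origin fails, and $\gamma(\rho^\circ)\le\|C-c\|_1+\eta|\mc E|$. Let $\eta\to0$ and take the infimum over $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

The \emph{subtree} of $v$ is the set of links that can be reached from $v$. We prove two claims by induction from the leaves. Applied at the origin with $\ell=\lambda_0$, they give $\gamma\ge\Phi_0(\lambda_0)$ and $\gamma\le\Phi_0(\lambda_0)$, respectively.

\medskip
\emph{Claim 1. Let $\ell\ge\lambda_v^\circ$. If $v$ fails at time $t^*$ and $\lambda_v\le\ell$ on $[0,t^*)$, then the perturbation has magnitude at least $\Phi_v(\ell)$ on the subtree of $v$.}

A node without inflow cannot fail, so $\ell>0$. We construct a cascade with $x_e=\delta_e$. Suppose that $e_1,\dots,e_{i-1}$ and $r^1,\dots,r^{i-1}$ have been chosen. If $\tilde C(\mc J_i)\le\ell$, stop with $m=i-1$. Then (C3) holds, because $\tilde C_e\ge C_e-\delta_e$.

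Otherwise, apply Lemma~\ref{lem:basic}(iii). For $i=1$, start from $\rho^\circ$. For $i>1$, start from $r^{i-1}$ with coordinate $e_{i-1}$ raised to saturation, which satisfies the hypothesis by property (b). We obtain $r^i$, with $r^i\ge r^{i-1}$ if $i>1$, such that $g_e^i=\tilde\mu_e(r_e^i)$ on $\mc J_i$. Thus (C1) and (C2) hold.

Let $t_i\le\infty$ be the first time at which the head of a link in $\mc J_i$ fails. Before $\min\{t_i,t^*\}$, any link with $\rho_e>r_e^i$ lies in $\mc J_i$, is unsaturated, and has $o_e\ge g_e^i$. Thus \eqref{eq:up} gives $\rho^v\le r^i$ up to that time. Since $r^i$ is not the corner, $t_i<t^*$.

Choose $e_i\in\mc J_i$ whose head fails at $t_i$. Before $t_i$, this head has inflow at most $g^i_{e_i}\le\ell_i$. By induction, the perturbation has magnitude at least $\Phi_{\tau(e_i)}(\ell_i)$ on its subtree. The construction stops after finitely many steps. The subtrees involved are disjoint from each other and from $\mc E_v^+$, so adding the magnitudes proves Claim 1.

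\medskip
\emph{Claim 2. Let $\ell>0$, $\ell\ge\lambda_v^\circ$ and $\Phi'>\Phi_v(\ell)$. There are $\zeta>0$ and a perturbation of the subtree of $v$, of magnitude less than $\Phi'$, with the following property. However the other links are perturbed, if $\av{[\ell-\lambda_v]^+}<\zeta$, then $v$ fails.}

Choose a cascade whose value in \eqref{eq:phi} is less than $\Phi'$. In particular, all $\ell_i$ are positive. By induction, choose perturbations of the subtrees of the nodes $\tau(e_i)$ for the inflows $\ell_i$, with thresholds $\zeta_i$. We can do so, and pick $\eta\in(0,1)$, in such a way that their magnitudes and $\sum_ex_e+\eta C_v^+$ add up to less than $\Phi'$.

For a small $\kappa>0$, define
$$\psi_e:=\kappa\log\Big(1+\exp(-x_e/\kappa)\big(\exp(\mu_e/\kappa)-1\big)\Big).$$
This is a flow function with $[\mu_e-x_e]^+\le\psi_e\le\min\{\mu_e,[\mu_e-x_e]^++\kappa\}$. By (C2),
\begin{equation}\label{eq:psi}
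\psi_e(r_e^i)\le g_e^i+\kappa\qquad(e\in\mc J_i).
\end{equation}
Call $e_i$ \emph{early} if $g^i_{e_i}\le f^\circ_{e_i}$, and \emph{late} otherwise. Perturb the links of $\mc E_v^+$ as follows.
\begin{itemize}
\item On early links, let $\tilde\mu_e:=\mu_e$.
\item On links of $\mc J_{m+1}$, let $\tilde\mu_e:=(1-\eta)\psi_e$.
\item On a late link $e=e_i$, let $\tilde\mu_e:=(1-S)\psi_e+S\mu_e$. Here $S$ is a smooth nondecreasing function of $\rho_e$, equal to $0$ up to $r_e^i$ and to $1$ from $r_e^i+\kappa<\rho_e^{\max}$ on.
\end{itemize}
These are flow functions, the last one because $\psi_e\le\mu_e$. Their total magnitude is at most $\sum_ex_e+\eta C_v^+$.

Suppose that $\av{[\ell-\lambda_v]^+}<\zeta$ and that $v$ never fails. We derive a contradiction when $\kappa$ and $\zeta$ are small enough, in terms of the choices made so far.

Let $e=e_i$ be early, so that $\ell_i=f_e^\circ$. If its head never failed, \eqref{eq:avg} with $r=\rho^\circ$ and reference inflow $\lambda_v^\circ\le\ell$ would give $\av{[\ell_i-f_e]^+}<\zeta$. Since $f_e$ is the inflow of the head, this contradicts the induction hypothesis when $\zeta\le\zeta_i$. So the heads of all early links fail.

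Treat the late links in increasing order of index. Let $e=e_i$ be late, assume that the heads of $e_1,\dots,e_{i-1}$ fail, and suppose that the head of $e$ does not. By \eqref{eq:psi} and (C2),
$$\tilde\mu_e(r_e^i)\le g_e^i+\kappa,\qquad\tilde\mu_e(r_e^i+\kappa)\ge\mu_e(r_e^i)\ge g_e^i.$$
We can therefore raise coordinate $e$ of $r^i$ by at most $\kappa$ to obtain a vector $\hat r$ with $g_e^i\le\tilde\mu_e(\hat r_e)\le g_e^i+\kappa$.

Any other link $j\in\mc E_v^+$ whose head never fails either lies in $\mc J_{m+1}$ or is late with a larger index. Since $r^1\le\dots\le r^m$, in both cases $\tilde\mu_j(\hat r_j)\le\psi_j(r_j^i)\le g_j^i+\kappa$. Now \eqref{eq:avg} with $r=\hat r$ gives
$$\av{[\ell_i-f_e]^+}\le\zeta+\kappa|\mc E|+\ell\,\|G^v(\hat r)-G^v(r^i)\|_1.$$
By continuity of $G^v$, this is less than $\zeta_i$ for small $\kappa$ and $\zeta$. Again this contradicts the induction hypothesis.

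Hence the heads of $e_1,\dots,e_m$ all fail. Mass balance on $\mc E_v^+$ and (C3) then give
$$\ell-\zeta<\av{\lambda_v}\le\tilde C(\mc J_{m+1})\le(1-\eta)\ell+\kappa|\mc E|,$$
which is false for small $\kappa$ and $\zeta$. This proves Claim 2 and the theorem.\hfill$\square$

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(i) Lower the capacities of the links leaving $\mc U$ until their sum is just below $u(\mc U)$. Every $\mc F$ without an origin is then excluded by $\mc X=\emptyset$ and $\mc W=\mc U\setminus\mc F$.

(ii) Grow a set $\mc U$ from the origin as follows. For $v\in\mc U$, take a minimizer $x$ in \eqref{eq:d}. For each $e\in\mc E_v^+$, add $\tau(e)$ to $\mc U$ if $d_{\tau(e)}<x_e$, and otherwise put $c_e:=C_e-x_e$. Let $c_e:=C_e$ on all other links. Then $\|C-c\|_1=d_0$, and $c(\{v\},\mc V\setminus\mc U)\le\lambda_v^\circ$ for $v\in\mc U$. Multiply $c$ on the links leaving $\mc U$ by a factor just below one. This adds arbitrarily little cost and makes the inequality strict whenever $\lambda_v^\circ>0$.

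Given $\mc F\not\ni0$, walk from the origin through nodes of $\mc U\setminus\mc F$ with positive equilibrium inflow, for as long as possible. Let $v$ be the last node and $\mc X$ the set of earlier ones. Put
$$\mc W:=\{v\}\cup\{w\in\mc U\setminus\mc F:\lambda_w^\circ=0\}.$$
We have $c=C$ on all links inside $\mc U$, and the left side of \eqref{eq:excl} equals $\lambda_v^\circ>0$. Every link from $\mc W$ into $\mc U$ ends in $\mc W\cup\mc F$. Links from $\mc W\setminus\{v\}$ to $\mc V\setminus\mc U$ have $c_e=0$. So the right side of \eqref{eq:excl} is at most $c(\{v\},\mc V\setminus\mc U)<\lambda_v^\circ$, and $c$ is fatal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
(i) Decomposing $f^\circ$ into paths and cycles shows that $\sum_{v\in\mc S}\lambda_v^\circ\ge\Lambda$, so $\sum_{v\in\mc S}R_v\le\Delta$. Order $\mc S$ by increasing $R_v/C_v^+$. Let $\mc A$ be the shortest initial segment with $C_{\mc A}:=\sum_{v\in\mc A}C_v^+>\Delta$. Then
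$$\sum_{v\in\mc A}R_v\le\frac{\Delta}{C_{\mc S}}\,C_{\mc A}\le\frac{\Delta}{C_{\mc S}}\Big(\Delta+\max_{v\in\mc S}C_v^+\Big).$$
Put $c=f^\circ$ on the links with tail in $\mc A$, and $c=C$ elsewhere. It remains to show that $c$ is fatal.

Let $\mc F\supseteq\mc A(c)$ contain neither an origin nor $n$. Let $\mc W$ consist of the endpoints of the paths that start at an origin, avoid $\mc F$, and meet $\mc S$ at most in their last node. This set contains all origins and does not contain $n$. Every link from $\mc W$ to $\mc V\setminus(\mc W\cup\mc F)$ has its tail in $\mc S\setminus\mc F$. The nodes of $\mc A\setminus\mc F$ are not fed, so $c=0$ on their outgoing links. With $\mc X=\emptyset$, the right side of \eqref{eq:excl} is therefore at most $C_{\mc S}-C_{\mc A}<\Lambda=u(\mc W)$.

(ii) Put $c=f^\circ$ on $\mc E_v^+$ and $c=C$ elsewhere. Then $v\in\mc A(c)$, and the choice $\mc X=\emptyset$, $\mc W=\mc U\setminus\mc F$ shows that $c$ is fatal. Thus $\beta\le R$.

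For $\gamma\ge R$, we adapt the argument of \cite{PartII}. Let $\|\delta\|_1<R$, and process the nodes $w\ne n$ in topological order. Put $\ell_w:=\lambda_w^\circ+q(\mc E_w^-)$. Use Lemma~\ref{lem:basic}(iii) with inflow $\ell_w$ to obtain $r\ge\rho^\circ$ on $\mc E_w^+$, and define $q_e:=[\tilde\mu_e(r_e)-f_e^\circ]^+$ there. Since $\tilde\mu_e(r_e)\ge f_e^\circ-\delta_e$, we have $q(\mc E_w^+)\le q(\mc E_w^-)+\delta(\mc E_w^+)$. Summing this over the nodes that precede $w$ gives $q(\mc E_w^-)\le\|\delta\|_1-\delta(\mc E_w^+)$. Hence $\ell_w<\tilde C(\mc E_w^+)$, and the lemma applies at every step.

Applying \eqref{eq:up} in the same order gives $\lambda_w\le\ell_w$ and $\rho\le r$ up to the first failure. As $r$ is unsaturated, no failure occurs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kary}]
Put $\phi_0(\ell):=[1-\ell]^+$, which equals $\Phi_v(\ell)$ at a leaf for $\ell>0$. The functions $\phi_j$ are nonincreasing, are bounded by $k^j$, and satisfy $\phi_j(\ell)=\sum_{i=1}^k\phi_{j-1}(\ell/i)$. Let $v$ have height $j\ge1$, and let $\lambda_v^\circ\le\ell\le\lambda_0$ with $\ell>0$.

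For any policy, take $x=0$ and $m=k$. Construct $r^1,\dots,r^k$ from Lemma~\ref{lem:basic}(iii) with $\tilde\mu=\mu$, as in Claim 1, but choose $e_i$ to maximize $g_e^i$ over $\mc J_i$. Then $\ell/|\mc J_i|\le\ell_i\le\lambda_0$, so induction gives $\Phi_v(\ell)\le\phi_j(\ell)$.

For the converse, let $\omega$ be smooth and nonincreasing on $[0,B]$, equal to $1$ on $[0,\lambda_0+k^H]$, and zero only at $B$. At nodes other than the leaves, let $G_e^v$ be proportional to $\omega(\mu_e(\rho_e))$ on $\Gamma_v$. This policy is locally responsive, and equal splitting is an equilibrium.

A cascade with some $x_e\ge k^H$ has value at least $\phi_j(\ell)$. In any other cascade, (C3) forces $m=k$. Moreover, (C2) gives $\mu_e(r_e^i)<\lambda_0+k^H$ on $\mc J_i$, so that $\ell_i=\ell/|\mc J_i|$. Induction gives $\Phi_v(\ell)\ge\phi_j(\ell)$, and Theorem~\ref{thm:tree} yields the maximum.

Finally, at a node other than a leaf, the constraint in \eqref{eq:d} forces $x_e>k^H\ge d_{\tau(e)}$. Hence $d_0$ is the sum of the values $1-\lambda_0/k^H$ over the $k^H$ leaves.
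\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We have $d_s=\eps$. In \eqref{eq:d}, take $x_e=0$ on $(w,n)$, $(a,w)$ and $(0,n)$, and $x_e=C_e$ on the other links leaving $w$, $a$ and $0$. This gives $d_w,d_a\le\eps$ and $d_0\le2\eps$.

For the remaining assertions, note that \eqref{eq:low} gives $\rho\ge\rho^\circ$ on $\mc E_0^+$ as long as the origin is active, under any perturbation.

Let $L>48$ and $\|\delta\|_1<1$. The links $(0,w)$ and $(0,n)$ have total perturbed capacity greater than $16$. By Lemma~\ref{lem:basic}(ii), the origin can fail only after $w$ has. Suppose that $w$ fails at time $t_w$.

The inflow of $w$ is at most $12$. While $w$ and $s$ are active, the outflow of $(w,s)$ exceeds $15$ whenever its density is at least $L/2$, so this density stays at most $L/2$. Hence $s$ fails at a time $t_s$ with $t_w\ge t_s+L/24>t_s+2$. On $[t_s,t_s+2]$, as long as $a$ is active, it receives more than $7$, and its outgoing links discharge at most $6$. Their total density capacity is $2$, so $a$ fails by time $t_s+2$. From then on, $\lambda_w\le6<\tilde C_{(w,n)}$, contradicting Lemma~\ref{lem:basic}(ii). Thus the origin never fails, and $\gamma\ge1$.

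Now let $L<1/48$. Scale the flow function of $(s,n)$ so that its capacity is just below $8$, which takes a magnitude just above $\eps$. The other links stay at equilibrium until $s$ fails, at some time $t_s$. On $[t_s,t_s+1/24)$, the links $(a,s)$ and $(0,n)$ are unsaturated, because their densities start from $1/2$ and $2/7$ and grow at rates at most $12$ and $16$. So $a$ and $0$ are active there.

Applying \eqref{eq:low} at $0$ and then at $a$ shows that, during this interval, $w$ receives at least $8$ while it is active. Its outgoing links discharge at most $7$, so it fails within time $2L<1/24$. After that, the links leaving $a$ discharge nothing. If the origin never failed, $a$ would keep receiving at least $8$ until it failed too. The links leaving the origin could then discharge at most $14<16$, a contradiction. Thus $\gamma\le\eps$.
\end{proof}

\section{Conclusion}

For single-commodity dynamical networks with finite density capacities and locally responsive routing, we proved an upper bound on the margin of resilience that holds on arbitrary topologies and sharpens the bound of \cite{Source}. On tree-like topologies, we determined the margin exactly. The general bound is not always attained, and Proposition~\ref{prop:example} shows that an exact formula for general topologies would have to involve the time scales of the links. We have not addressed the efficient computation of $\beta$ and $\Phi_0$, the best policy on an arbitrary tree, or networks with several commodities.

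\end{document}
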